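# Decision-making with self-tuned noise: The exact long-run price of peak memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who recalls only the best outcome of each of two choices needs noise to avoid being trapped in the worse one, but a suitable noise level depends on distributions which the agent does not know. We ask whether the agent can set the noise itself, and at what cost. For exponential utilities with unknown rates $\lambda^+>\lambda^-$, we take the noise to be essentially the larger peak divided by $\ln t$. We prove that the mean number of wrong choices in $t$ steps is then asymptotic to $(\ln t)^a/\Gamma(1+a)$, where $a=\lambda^+/(\lambda^+-\lambda^-)$. The exponent is optimal among all peak-based rules which make $t^{o(1)}$ wrong choices on average for every pair of distinct rates. The prefactor is optimal too if this guarantee holds uniformly over gaps that close slowly with time. For comparison, we find the exact mean number of wrong choices ever made at fixed intermediate noise, and show that the noise previously identified as optimal from an urn approximation gives at least $\sqrt t/(2e)$ on average.

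## 1. Introduction

People tend to judge a past episode by its most intense moment and its ending, with little regard to its length [1]. Harris [2] studied the consequences for repeated decisions using a random walker whose steps follow a logit rule, with noise $T$, applied to the largest utility so far received in each direction. Mitsokapas and Harris [3] gave the two directions exponential utilities with different rates $\lambda^+>\lambda^-$. Replacing each peak by its characteristic largest value, they found three regimes, separated by $T^+=1/\lambda^+$ and $T^-=1/\lambda^-$, and an optimal noise at $T^+$. Their simulations suggested a similar optimum in the real model. They also noted that finding this noise requires knowledge which the agent lacks.

Learning the better choice while making it is the bandit problem of statistics. With complete memory, Lai and Robbins [4] showed that order $\ln t$ wrong choices are necessary and sufficient for a rule that works well for all parameter values. Logit-type rules based on sample means are analysed in [5, 6]. In extreme bandits [7, 8] the maximum is the agent's objective, whereas here it is the agent's information. The likelihood and information content of record data have been studied for estimation [9, 10], and the importance of a global clock for bandit rules is examined in [11]. We are not aware of a counterpart of the Lai–Robbins theorem for an agent who notices only records.

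The aim of this paper is to provide one, together with a rule that attains it. The rule is the original logit rule with noise

$$T_t\approx \frac{\text{larger of the two peaks}}{\ln t}.$$

It uses the two current peaks and the time, and it does not know how often either choice has been tried. Under the uniformity condition of Section 2.1, its long-run performance cannot be improved even by recalling every past choice and every past record. The noise it estimates is $T^-$ rather than $T^+$. All our results concern the real model, without the characteristic-largest-value approximation.

In Section 2 we set up the model and a continuous-time embedding. Section 3 treats fixed noise. In Section 4 we prove the main result and show that monotone rules cannot do without the time. We conclude in Section 5. Two lemmas are proved in the Appendix.

## 2. Model set-up and continuous-time embedding

### 2.1. Decision rules and wrong choices

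At each time the agent steps right ($+$) or left ($-$) and receives an independent exponential utility of rate $\lambda^\pm$. Let $X_t^\pm$ count the steps in each direction up to time $t$. Let $M_k^\pm$ be the maximum of the first $k$ utilities for that direction, with $M_0^\pm=0$. The peaks are $\hat U_t^\pm=M^\pm_{X_t^\pm}$, and a step which raises a peak is a *record*. In [2, 3], step $t+1$ has probabilities

$$P_t^\pm=\frac{e^{\hat U_t^\pm/T}}{e^{\hat U_t^+/T}+e^{\hat U_t^-/T}}.\tag{1}$$

More generally, a *peak rule* specifies $P_t^\pm$ as any measurable function of $t$, the past choices, and the present and past peaks. The function may not depend on the rates.

For distinct rates, let $R(t)$ be the mean number of steps in the worse direction up to time $t$. Define

$$a=\frac{\max(\lambda^+,\lambda^-)}{|\lambda^+-\lambda^-|}>1 .$$

We call a rule *safe* if $R(t)\le t^{o(1)}$ for every pair of distinct rates, which is the condition used in [4]. We call it *uniformly safe* if

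$$\sup\{R(t):\ \text{pairs of rates with } a\le(\ln\ln t)^2\}\le t^{o(1)} .$$

When discussing a given pair we label the directions so that $\lambda^+>\lambda^-$. Then $R(t)=\mathbb E X_t^+$, and the average return of [3] is

$$\langle U\rangle=\frac1{\lambda^-}-\Big(\frac1{\lambda^-}-\frac1{\lambda^+}\Big)\frac{R(t)}t .$$

In all proofs we also choose units so that $\lambda^-=1$ and $\lambda^+=\lambda>1$. Relabelling and rescaling preserve both notions of safety.

### 2.2. Connection to birth processes

Fix $\beta>0$. Using independent unit exponentials $E_j^\pm$, put

$$S_k^\pm=\sum_{j=0}^{k-1}E_j^\pm e^{-\beta M_j^\pm},\qquad N^\pm(s)=\#\{k\ge1:S_k^\pm\le s\}.\tag{2}$$

The two processes are independent, and each steps at rate $e^{\beta m}$ when its peak is $m$. Listing their steps in order of occurrence therefore reproduces (1) with $T=1/\beta$. This is Rubin's embedding [12], which was applied to the urn approximation in [3].

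The peak itself jumps at rate $e^{(\beta-\lambda^\pm)m}$, by independent exponential amounts of rate $\lambda^\pm$. After a change of variable it is a self-similar process of the kind familiar from interval splitting [13]. With $(\alpha)_k$ denoting the rising factorial, define

$$g_\alpha(s)=\sum_{k\ge0}\binom{\alpha-1}{k}\frac{s^k}{k!}=e^{-s}\sum_{k\ge0}\frac{(\alpha)_k}{k!}\frac{s^k}{k!},\tag{3}$$

$$G_\alpha(s)=\int_0^s g_\alpha(u)\,du=se^{-s}\sum_{k\ge0}\frac{(1+\alpha)_k}{(2)_k}\frac{s^k}{k!}.\tag{4}$$

In each line the last form follows from Kummer's transformation.

**Lemma 1.** *Let $0<\beta<\lambda$ and $\alpha=\lambda/(\lambda-\beta)$.*

*(a) $\mathbb E N^+(s)=G_\alpha(s)$.*

*(b) The function $g_\alpha$ is positive and increasing, and $g_\alpha(s)\le(1+s)^\alpha$. As $s\to\infty$, locally uniformly in $\alpha>1$,*
$$g_\alpha(s)\sim \frac{s^{\alpha-1}}{\Gamma(\alpha)},\qquad G_\alpha(s)\sim \frac{s^\alpha}{\Gamma(1+\alpha)}.$$

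*(c) The variables $N^+(s)/s^\alpha$ are uniformly integrable for $s\ge1$ and $\alpha$ in a neighbourhood of any $\alpha_0>1$.*

## 3. Fixed noise with exponential utilities

We first consider an outside party who knows the rates and chooses a constant noise.

**Theorem 1.** *For rule (1) with exponential rates $\lambda^+>\lambda^-$:*

*(i) If $T\le T^+$, then $R(t)\ge\sqrt t/(2e)$ for all $t\ge1$.*

*(ii) If $T^+<T<T^-$, then*
$$R(\infty)=\frac{c}{2^{c+1}}\;{}_2F_1\!\left(1+\alpha,\,1+c;\,2;\,\tfrac12\right)<\infty,\qquad \alpha=\frac{T}{T-T^+},\quad c=\frac{T^-}{T^--T}.$$

*(iii) If $T=T^-$, then $R(t)\sim(\ln t)^a/\Gamma(1+a)$.*

*(iv) If $T>T^-$, then $R(t)\ge\frac t4(2t)^{-T^-/T}$ for all $t\ge1$.*

We take the regimes in turn, writing $\beta=1/T$.

### 3.1. Low noise

Here $\beta\ge\lambda$. Suppose no left step has yet occurred and the right peak is $m$. The next step is a right record with probability $e^{(\beta-\lambda)m}/(1+e^{\beta m})$ and a left step with probability $1/(1+e^{\beta m})$. A right record therefore comes first with probability at least $1/2$.

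The number of records needed to reach $\lambda m>\ln t$ is $1+J$, where $J$ is Poisson with mean $\ln t$. All of them precede the first left step with probability at least $\mathbb E\,2^{-1-J}=1/(2\sqrt t)$. After that $e^{\beta m}>t$, so the next $t$ steps all go right with probability at least $(1+1/t)^{-t}\ge 1/e$. This proves (i).

### 3.2. Intermediate noise

Here $1<\beta<\lambda$. The left peak visits $0$ and then the points of a unit Poisson process. At level $m$ it waits an exponential time of mean $e^{-(\beta-1)m}$. Its total lifetime $\zeta=S^-_\infty$ thus satisfies, for $z\ge0$,

$$\mathbb E e^{-z\zeta}=\frac1{1+z}\exp\left(-\int_0^\infty\frac{ze^{-(\beta-1)m}}{1+ze^{-(\beta-1)m}}\,dm\right)=(1+z)^{-c}.$$

So $\zeta$ has a gamma distribution with shape $c=\beta/(\beta-1)$.

The right steps ever taken are those before $\zeta$. By independence, $R(\infty)=\mathbb E\,G_\alpha(\zeta)$. Substituting (4) and using $\mathbb E[\zeta^{k+1}e^{-\zeta}]=c\,(1+c)_k\,2^{-c-k-1}$ proves (ii).

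For the rates $(2,1)$ simulated in [3], the noise $T=3/4$ gives $R(\infty)=44$, whereas $R(t)$ grows at least like $\sqrt t$ at $T^+=1/2$.

In general, the best fixed noise for a long horizon stays bounded away from $T^+$. To see this, let $r$ be any value of $R(\infty)$ from (ii). By (i), there is $t_1$ with $R(t_1)>r$ for all $T\le T^+$. By continuity in $T$, this extends to $T\le T^++\eta$ for some $\eta>0$. Since $R(t)$ increases with $t$, none of these noise values is optimal for $t\ge t_1$.

### 3.3. The upper transition and high noise

For $\beta=1$, left records occur at the times $\tau_1<\tau_2<\cdots$ of a unit Poisson process. If $J_t$ counts the records among the first $t$ left utilities, then $\tau_{J_t}\le S_t^-\le\tau_{J_t+1}$.

The variable $J_t$ is a sum of independent indicators with means $1,1/2,\dots,1/t$ [14]. Also $\tau_k/k\to1$ almost surely, and $\sup_k\tau_k/k$ has all moments. Hence $S_t^-/\ln t\to1$ in every $L^p$ with $p<\infty$. The embedding gives

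$$\min\{t/2,\ N^+(S^-_{\lfloor t/2\rfloor})\}\le X_t^+\le N^+(S_t^-).$$

Since $N^+$ is independent of $S^-$, Lemma 1 yields (iii).

Finally, $P_v^+\ge\frac12e^{-\beta\hat U_v^-}$, and a union bound gives

$$\Pr(\hat U_v^-\le\ln 2t)\ge\tfrac12\qquad(v\le t).\tag{5}$$

Summing $\mathbb EP_v^+$ over $v<t$ proves (iv). ∎

## 4. Optimization without knowledge of the utilities

### 4.1. Self-tuned noise

Theorem 1 shows that no fixed noise is safe. We now let the agent choose its own. In the *self-tuned rule* the first three steps are fair, and for $t\ge3$ the agent uses (1) with

$$T_t=\frac{\max(\hat U_t^+,\hat U_t^-)}{L_t},\qquad L_t=\ln t-(\ln t)^{-1/4}.\tag{6}$$

This rule is symmetric in the two choices and independent of the unit of utility.

**Theorem 2.** *Fix any pair of distinct exponential rates.*

*(i) Every safe peak rule has $R(t)\ge(\ln t)^{a-o(1)}$.*

*(ii) Every uniformly safe peak rule has*
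$$\liminf_{t\to\infty}\frac{R(t)}{(\ln t)^a}\ge\frac1{\Gamma(1+a)}.$$

*(iii) The self-tuned rule is uniformly safe, and for it*
$$R(t)\sim\frac{(\ln t)^a}{\Gamma(1+a)}.$$

For rates $(2,1)$, for example, the self-tuned agent makes asymptotically $\frac12(\ln t)^2$ wrong choices on average.

The agreement with Theorem 1(iii) has a simple explanation. A right step which fails to beat the peak $m$ gives log-likelihood evidence of about $e^{-\lambda^-m}$ against the hypothesis that right is as good as left. This is also the mean duration of that step in (2) when $T=T^-$. The embedding time thus measures evidence, and a safe agent needs about $\ln t$ of it. The next subsection makes this precise.

### 4.2. Unavoidable wrong choices

We use the change-of-measure argument of [4] with the record likelihood [9]. Let $\Pr'$ and $R'$ refer to the rates $(\lambda^+,\lambda^-)=(\beta,1)$, where $\frac12\le\beta<1$. Under these rates right is the better choice.

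For a safe rule we keep $\beta$ fixed. For a uniformly safe rule we take $\beta=1-(\ln\ln t)^{-2}$, so that the new pair has $a$-value $(\ln\ln t)^2$. In both cases $R'(t)\le t^{o(1)}$.

Consider the history of choices and peaks up to time $t$. The choice probabilities cancel in its likelihood ratio $d\Pr/d\Pr'$, which therefore equals $\exp\Lambda_{X_t^+}$, where

$$\Lambda_k=\sum_{\substack{1\le j\le k\\ M^+_j>M^+_{j-1}}}\left(\ln\frac\lambda\beta-(\lambda-\beta)M_j^+\right)+\sum_{\substack{1\le j\le k\\ M^+_j=M^+_{j-1}}}\ln\frac{1-e^{-\lambda M^+_{j-1}}}{1-e^{-\beta M^+_{j-1}}}.$$

Fix $0<\delta<1/3$. Changing measure and applying Markov's inequality gives

$$\Pr\big(X_t^+\le t/2,\ \Lambda_{X_t^+}\le(1-\delta)\ln t\big)\le t^{1-\delta}\,{\Pr}'(X_t^-\ge t/2)\le2t^{-\delta}R'(t)\to0.\tag{7}$$

Almost surely $M_1^+>0$ and $M_j^+\to\infty$. Beyond a random index not depending on $\beta$, the terms of the first sum in $\Lambda_k$ are negative and those of the second are at most $(1+\delta)e^{-\beta M^+_{j-1}}$. The earlier terms are bounded uniformly in $\beta\in[\frac12,1]$. Thus

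$$\Lambda_k\le Z_\delta+(1+\delta)\sum_{j<k}e^{-\beta M_j^+},\tag{8}$$

where $Z_\delta$ is almost surely finite and depends on neither $k$ nor $\beta$.

Now build $N^+$ as in (2), using this $\beta$, the agent's own sequence of right utilities, and independent $E_j^+$. The process $\sum_{j<N^+(s)}e^{-\beta M_j^+}$ makes jumps of size $e^{-\beta m}$ at rate $e^{\beta m}$. It therefore has mean $s$ and variance at most $s$.

Take $s=(1-3\delta)\ln t$. By (8), Chebyshev's inequality and Lemma 1, with probability tending to one,

$$\max_{k\le N^+(s)}\Lambda_k\le(1-\delta)\ln t\qquad\text{and}\qquad N^+(s)\le t/2 .$$

If both inequalities hold and $X_t^+\le N^+(s)$, then the event in (7) occurs. Consequently

$$\Pr\big(X_t^+>N^+(s)\big)\to1.\tag{9}$$

With $\alpha=\lambda/(\lambda-\beta)$, the uniform integrability in Lemma 1 now gives

$$R(t)\ge\mathbb E\big[N^+(s);\,X_t^+>N^+(s)\big]=(1+o(1))\frac{s^\alpha}{\Gamma(1+\alpha)} .$$

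For a safe rule this holds for every fixed $\beta\in[\frac12,1)$. Letting $\beta\uparrow1$ proves (i).

For a uniformly safe rule, $a-\alpha=O((\ln\ln t)^{-2})$, so $s^\alpha\sim s^a$. Letting $\delta\downarrow0$ proves (ii). ∎

### 4.3. Escape from the trap

We turn to the self-tuned rule. Its noise is close to $T^-$ when the better peak is the larger one and is close to its typical value $\ln t$. The difficulty is that an agent trapped in the worse choice also misjudges the noise. The following estimate controls this feedback.

**Lemma 2.** *There is an absolute constant $t_*$ such that, for the self-tuned rule, whenever $t\ge t_*$ and $\ell=\ln t\ge a^4$,*
$$\Pr(\hat U_t^-\le\ell-3\ln\ell)\le\xi_t\,(1+R(t)),\qquad \xi_t=t^{-1}e^{-\ell^{2/3}} .$$

Call time $t$ *good* if $\hat U_t^->\ell-3\ln\ell$. At a good time,

$$1/T_t\le\beta_t:=\ell/(\ell-3\ln\ell).$$

Enlarge $t_*$ so that, for $t\ge t_*$, the sequence $\beta_t$ decreases and satisfies $1<\beta_t\le1+\frac12\ell^{-1/4}$.

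Choose an integer $t_0\ge\max(t_*,e^{a^4})$ and put $\beta=\beta_{t_0}$. Then $\beta\le1+1/(2a)\le(1+\lambda)/2$, so $\alpha=\lambda/(\lambda-\beta)\le2a$. The denominator in (1) is at least $e^{L_t}$, and hence

$$P_t^+\le e^{-L_t}e^{\beta\hat U_t^+}\qquad\text{at good times } t\ge t_0.\tag{10}$$

We compare the agent with the process $N^+$. Let $H(s,m)$ be the mean number of steps of that process in time $s$, starting from peak $m$. By scaling and Lemma 1,

$$H(s,m)=e^{\lambda m}G_\alpha\big(se^{-(\lambda-\beta)m}\big).$$

For a right utility $U$, let

$$D(s,m)=1+\mathbb E H(s,\max(m,U))-H(s,m).$$

This is the total effect of one extra step. Conditioning on the first step gives $\partial_sH=e^{\beta m}D$, so

$$D(s,m)=g_\alpha\big(se^{-(\lambda-\beta)m}\big).$$

In particular, $D$ is positive, increasing in $s$, and at most $g_\alpha(s)$.

Fix a horizon $n>t_0$ and set

$$s_t=\sum_{v=\max(t,t_0)}^{n-1}e^{-L_v},\qquad Q_t=X_t^++H(s_t,\hat U_t^+).$$

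Then $Q_0=G_\alpha(s_0)$ and $Q_n=X_n^+$. Each $Q_t$ is integrable, since $H(s,m)\le s\,g_\alpha(s)e^{\beta m}$ and $\beta<\lambda$. Given the past, with $m=\hat U_t^+$, the mean of $Q_{t+1}-Q_t$ is

$$P_t^+D(s_{t+1},m)-\int_{s_{t+1}}^{s_t}e^{\beta m}D(s,m)\,ds\ \le\ \big[P_t^+-(s_t-s_{t+1})e^{\beta m}\big]D(s_{t+1},m).$$

By (10), this is non-positive at good times $t\ge t_0$. At all other times it is at most $P_t^+g_\alpha(s_0)$. Summing over $t$ and using Lemma 2, we obtain

$$R(n)\le G_\alpha(s_0)+g_\alpha(s_0)\Big[R(t_0)+\sum_{t=t_0}^{n-1}\xi_t\,(1+R(t))\Big].\tag{11}$$

Here $s_0\le\sum_{v=3}^{n-1}e^{-L_v}$. This sum is at most $e\ln n$ and is asymptotic to $\ln n$. We apply (11) twice.

*A uniform bound.* Take $t_0=\lceil\max(t_*,e^{a^4})\rceil$. Put $B_n=(4\ln n)^{2a+1}$ and $y_n=(1+R(n))/B_n$. By Lemma 1(b), both $1+G_\alpha(s_0)$ and $g_\alpha(s_0)$ are at most $B_n$. Thus

$$y_n\le1+t_0+\sum_{t_0\le t<n}\xi_tB_t\,y_t,$$

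which also holds trivially for $3\le n\le t_0$.

For $t\ge t_0$ we have $a\le\ell^{1/4}$, so

$$\xi_tB_t\le t^{-1}\exp\big(3\ell^{1/4}\ln(4\ell)-\ell^{2/3}\big).$$

The right side is summable and does not involve $a$. The discrete Gronwall inequality therefore gives an absolute constant $C$ such that

$$1+R(n)\le Ce^{a^4}(4\ln n)^{2a+1}\qquad(n\ge3).\tag{12}$$

For $a\le(\ln\ln n)^2$ this is $\exp O((\ln\ln n)^8)=n^{o(1)}$. The rule is thus uniformly safe.

*The sharp bound.* Now fix the rates and take $t_0=\lceil\exp((\ln\ln n)^2)\rceil$, which is admissible for large $n$. Then

$$\alpha-a=O\!\left(\frac{\ln\ln\ln n}{(\ln\ln n)^2}\right),$$

so $(\ln n)^\alpha\sim(\ln n)^a$. By (12), the bracket in (11) is $O((\ln\ln n)^{4a+2})=o(\ln n)$. Lemma 1(b) then gives

$$R(n)\le(1+o(1))\frac{(\ln n)^a}{\Gamma(1+a)}.$$

Part (ii) supplies the matching lower bound, which completes the proof of Theorem 2. ∎

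### 4.4. Individual agents

Even under the optimal rule, the number of wrong choices does not concentrate around its ensemble average.

**Corollary.** *For every uniformly safe peak rule, all rates $\lambda^+>\lambda^-$ and every $b>0$,*
$$\liminf_{t\to\infty}\Pr\big(X_t^+>b(\ln t)^a\big)>0.$$

*Proof.* Use the notation of Section 4.2 with $\delta$ fixed. By (9), it suffices to show that $\liminf\Pr(N^+(s)>bs^\alpha)>0$ for every $b$.

Let $\tau$ be the first time at which the stepping rate of $N^+$ exceeds $4bs^{\alpha-1}$. Each step taken from below this level crosses it with probability $(4b)^{-\lambda/\beta}s^{-\alpha}$. By Wald's identity,

$$\Pr(\tau\le s/2)\ge(4b)^{-\lambda/\beta}s^{-\alpha}\,\mathbb E\big[N^+(s/2);\,\tau>s/2\big].$$

If the left side tended to zero along a subsequence, Lemma 1 would give the right side a positive limit. The left side is therefore bounded away from zero. Given $\tau\le s/2$, the count $N^+(s)$ stochastically dominates a Poisson variable of mean $2bs^\alpha$, and the claim follows. ∎

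### 4.5. The role of time

Rule (6) uses $t$ as well as the peaks. For rules in which a higher peak never makes a choice less likely, this cannot be avoided.

**Proposition.** *Suppose $P_t^+=p(\hat U_t^+,\hat U_t^-)$, with $p$ non-decreasing in its first argument and non-increasing in its second. Suppose $R(t)=O(t^{1-\delta})$ for one pair of distinct exponential rates and some $\delta>0$. Then, for another pair, the agent has positive probability of making the worse choice at every step.*

*Proof.* Take the first pair to be $(\lambda,1)$. We have $p(0,0)<1$, since otherwise every step would go right. Monotonicity and (5) give $R(t)\ge\frac t2\,p(0,\ln2t)$. Hence $p(0,x)=O(e^{-\delta x})$.

Now take $(\lambda^+,\lambda^-)=(\delta/4,\delta/2)$, so that left is worse. Almost surely $M_j^-/\ln j\to2/\delta$, so $\sum_jp(0,M_j^-)<\infty$. Each term is at most $p(0,0)<1$. The probability of never stepping right is therefore

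$$\mathbb E\prod_{j\ge0}\big(1-p(0,M_j^-)\big)>0.\qquad∎$$

### 4.6. More than two choices

Suppose there are $K$ choices, with a unique smallest rate $\lambda_0$. For each inferior choice put $a_i=\lambda_i/(\lambda_i-\lambda_0)$, and let $R_i(t)$ be its mean count. Define safety and uniform safety using $R=\sum_iR_i$ and $a=\max_ia_i$.

After three uniformly random steps, let $T_t$ be the largest peak divided by $L_t$, and put $w_i=e^{\hat U_t^i/T_t-L_t}$. Each choice not holding the largest peak is taken with probability $w_i/(1+(K-1)w_i)$. The leading choice receives the remaining probability, which is at least $1/K$. For $K=2$ this is rule (6).

Theorem 2 then holds for each $R_i$, with $a_i$ in place of $a$. For the lower bounds we change only $\lambda_i$ to $\beta$. For the upper bound, choice $i$ has probability at most $w_i$, which gives (10). In Lemma 2 we read $\hat U^+$ as the largest inferior peak, and the term $2e^x$ in (A.2) becomes $Ke^x$, so the constants depend on $K$. Inequality (11) follows for each $R_i$, with the total $R$ inside the bracket. Summing over $i$ gives (12), and the final step is unchanged.

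## 5. Discussion

For exponential utilities we have compared three kinds of agent with peak memory. An agent handed a suitable fixed noise makes a bounded mean number of wrong choices, as happens in other bandit problems with side information [15]. A uniformly safe agent, which does not know the rates, must make asymptotically $(\ln t)^a/\Gamma(1+a)$, and self-tuning achieves this. A monotone agent with only the current peaks cannot achieve $O(t^{1-\delta})$ for one pair of rates without risking permanent trapping for another. Compared with complete memory [4], the price of peak memory is the replacement of $\ln t$ by its $a$-th power.

The two special noise values of [3] play different roles in the real model. At $T^+$, rare runs of lucky records already cause a power-law loss. The urn approximation omits these fluctuations. At $T^-$, the embedding time measures statistical evidence, and the loss equals the least that a uniformly safe agent can achieve.

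Theorem 2 also covers utilities with $1-F^\pm=(1-F_0)^{\lambda^\pm}$ for a known continuous $F_0$, after applying $u\mapsto-\ln(1-F_0(u))$ to the peaks. Examples are Pareto laws with known scale and unknown tail index, and the bounded laws $1-(1-u)^{\lambda^\pm}$ on $[0,1]$. Gaussian utilities with unknown means are not of this form and remain to be treated, as do non-monotone rules without a clock. Finally, Theorem 2 is asymptotic and our constants are large, so it does not identify the best rule over short horizons.

## Appendix

### Proof of Lemma 1

Let $W(s)$ be the stepping rate of $N^+$, and put $\theta=\lambda/\beta=\alpha/(\alpha-1)$. The process $W$ starts at $1$ and jumps at rate $W^{1-\theta}\le1$. Each jump multiplies it by an independent $Y\ge1$ with

$$\mathbb EY^r=\frac{\theta}{\theta-r}\qquad(r<\theta).$$

Since the jump rate is at most one, $\mathbb EW(s)^r$ is locally bounded in $s$ for $r<\theta$. Started from $y$, the process has the law of $yW(y^{1-\theta}s)$. This is the scaling used for $H$ in Section 4.3.

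(a) Conditioning on the first jump shows that $w(s)=\mathbb EW(s)$ solves

$$w(s)=e^{-s}+\int_0^se^{u-s}\,\mathbb E\big[Yw(Y^{1-\theta}u)\big]\,du .$$

Because $Y^{1-\theta}\le1$ and $\mathbb EY<\infty$, Gronwall's inequality allows only one locally bounded solution. An entire series $\sum_k w_ks^k$ with $w_0=1$ is a solution if

$$(k+1)w_{k+1}=\big(\mathbb EY^{1-k(\theta-1)}-1\big)w_k=\frac{\alpha-1-k}{k+1}\,w_k .$$

The first series in (3) satisfies this recursion. Hence $w=g_\alpha$, and $\mathbb EN^+(s)=\int_0^sw=G_\alpha(s)$.

(b) The second series in (3) says that $g_\alpha(s)=\mathbb E[(\alpha)_J/J!]$, with $J$ Poisson of mean $s$. The ratio $(\alpha)_k/k!$ increases in both $k$ and $\alpha$. It is asymptotic to $k^{\alpha-1}/\Gamma(\alpha)$, locally uniformly in $\alpha$. Since $J/s\to1$ in every $L^p$ with $p<\infty$, the monotonicity and the asymptotic forms follow. The first series gives

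$$g_\alpha(s)\le g_{\lceil\alpha\rceil}(s)\le(1+s)^{\lceil\alpha\rceil-1}\le(1+s)^\alpha.$$

(c) Choose $p$ with $\max(1,\theta-1)<p<\theta$. One such $p$ works for all $\alpha$ near $\alpha_0$. By Jensen's inequality,

$$\frac d{ds}\mathbb EW^p=\frac p{\theta-p}\,\mathbb EW^{p+1-\theta}\le\frac p{\theta-p}\,(\mathbb EW^p)^{1-(\theta-1)/p}.$$

Integrating gives

$$\|W(s)\|_p\le\Big(1+\frac{\theta-1}{\theta-p}\,s\Big)^{\alpha-1}.$$

Also, $N^+(s)-\int_0^sW$ is a martingale with variance $G_\alpha(s)$. Hence $N^+(s)/s^\alpha$ is bounded in $L^{\min(p,2)}$ over the stated range, and so is uniformly integrable. ∎

### Proof of Lemma 2

Below, $C$ denotes absolute constants, and "large $t$" means larger than an absolute constant. Put

$$\epsilon=\ell^{-1/4},\quad\rho=1-\epsilon/2,\quad x_0=6\epsilon^{-1}\ln\ell,\quad v_0=\lceil e^{\sqrt\ell}\rceil,\quad u=\lceil t/2\rceil .$$

Since $a\le1/\epsilon$, we have $1/\lambda=1-1/a\le1-\epsilon$. Thus both $\lambda\rho$ and $1/\rho$ are at least $1+\epsilon/2$.

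*The worse peak is rarely high.* The mean number of right utilities above $y$ received by time $t$ is $R(t)e^{-\lambda y}$. Since $L_v\ge\ln v-1$, it follows that

$$\Pr(\hat U_t^+>\rho L_v)\le CR(t)\,v^{-1-\epsilon/2}\qquad(3\le v\le t).\tag{A.1}$$

*Otherwise left records are frequent.* Let $3\le v\le t$, and suppose $\hat U_v^+\le\rho L_v$ and $\hat U_v^-=x$. The next step is a left record with probability $h=P_v^-e^{-x}$.

If $x\ge\hat U_v^+$, then $P_v^-\ge1/2$. If $x<\hat U_v^+$, then $T_v\le\rho$, so $1/P_v^-\le1+e^{L_v-x/\rho}$. As $e^{L_v}\le ve^{-\epsilon}$, in both cases

$$1/h\le2e^x+ve^{-\epsilon}e^{-\epsilon x/2}.\tag{A.2}$$

A left record raises $x$ by a unit exponential. It therefore multiplies $e^{-qx}$ by $1/(1+q)$ on average, for any $q>0$.

*The better peak passes $x_0$ by time $u$.* For large $t$ and $v\ge v_0$ we have $2e^{x_0}\le\epsilon^2v$. So when $x\le x_0$, (A.2) gives

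$$h\ge\frac1{v(e^{-\epsilon}+\epsilon^2)}\ge\frac{1+\epsilon/2}v .$$

Take $q=8/\epsilon$ and $\kappa=1+\epsilon/4$, so that $hq/(1+q)\ge\kappa/v$. Define

$$f_v=\mathbb E\big[e^{-q\hat U_v^-};\ \hat U_v^-\le x_0\big].$$

The variable being averaged lies in $[0,1]$ and never increases. Applying the bound on $h$ when $\hat U_v^+\le\rho L_v$, and (A.1) otherwise, we find

$$f_{v+1}\le(1-\kappa/v)f_v+CR(t)\,v^{-2-\epsilon/2}\qquad(v_0\le v<u).$$

Iterating, with $\prod_{j=v}^{u-1}(1-\kappa/j)\le(v/u)^\kappa$, gives

$$f_u\le Ct^{-\kappa}\Big(v_0^\kappa+R(t)\sum_{v\ge v_0}v^{-1-\epsilon/4}\Big)\le Ct^{-\kappa}\big(e^{2\sqrt\ell}+R(t)/\epsilon\big).$$

Since $qx_0=48\sqrt\ell\ln\ell$ and $t^{-\kappa}=t^{-1}e^{-\ell^{3/4}/4}$, for large $t$ we obtain

$$\Pr(\hat U_u^-\le x_0)\le e^{qx_0}f_u\le\tfrac13\xi_t\,(1+R(t)).\tag{A.3}$$

*It then catches up.* For $u\le v\le t$, consider the decreasing events

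$$A_v=\{\hat U_u^->x_0,\ \ \hat U_v^-\le\ell-3\ln\ell,\ \ \hat U_v^+\le\rho L_u\}.$$

On $A_v$, (A.2) applies because $L_u\le L_v$, and it gives $h\ge\ell^3/(3t)$. Taking $q=1$, we get

$$\mathbb E\big[e^{-\hat U^-_{v+1}};A_{v+1}\big]\le\Big(1-\frac{\ell^3}{6t}\Big)\,\mathbb E\big[e^{-\hat U_v^-};A_v\big].$$

Now $t-u\ge t/3$, and $e^{-\hat U_t^-}\ge1/t$ on $A_t$. Hence, for large $t$,

$$\Pr(A_t)\le te^{-\ell^3/18}\le\xi_t/3.$$

Finally, the event in the lemma is contained in

$$\{\hat U_u^-\le x_0\}\cup A_t\cup\{\hat U_t^+>\rho L_u\}.$$

By (A.1), the third event has probability at most $CR(t)\,t^{-1}e^{-\ell^{3/4}/2}$, which is at most $\xi_tR(t)/3$ for large $t$. Adding the three bounds proves the lemma. ∎
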